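# Near-Minimum-Time Tracking MPC with a Fixed Horizon for Linear Vehicles in Unknown I.I.D. Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avoidance penalties keep set-point tracking model predictive control (MPC) feasible among unknown obstacles, but they do not ensure that the target is reached. This work studies a single-layer scheme that adds a penalty wherever the closed loop stalls. The plant is linear and controllable, its output speed is bounded, and set-points lie on a grid. Obstacles are static, sensed exactly in a window around the output, and avoided at the sampling instants. In a bounded workspace, the scheme reaches every target joined to the start by free grid cells.

The main result concerns translation-invariant plants with $p\ge2$ outputs in independent, identically distributed clutter whose free cells are above the percolation threshold. Suppose the online problems are solved globally and the offset cost is chosen from the law of the clutter. Then a horizon and a sensing range independent of the target distance $L$ give an arrival time within any prescribed factor $1+\eta$ of the minimum time with a complete map. This holds with probability tending to one as $L\to\infty$, given that start and target lie in the infinite free cluster. In contrast, if cells can be fully blocked, a controller that senses and retreats only $O(N)$ needs $N$ of order $(\log L)^{1/(p-1)}$ to arrive in $O(L)$ steps. A tracking MPC with a decreasing value function attains this order.

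## 1. Introduction

In MPC for tracking, an artificial steady-state is optimized together with the inputs, so feasibility does not depend on the target (Limon et al., 2008). Santos, Ferramosca and Raffo (2023) added a penalty for an unknown number of regions to be avoided. They asked for a controller that converges whenever the target is reachable in the obstructed space. Their guarantee is an input-to-state stability bound in terms of the supremum of the penalty, and they observe that the outcome depends on the shape and spatial distribution of the obstacles. It remained open whether such a single-layer scheme arrives, how fast, and with what horizon.

One line of work obtains convergence from knowledge of the free space. Cotorruelo et al. (2021) use a convexifying homeomorphism. Soloperto et al. (2023) take a shortest-path length as offset cost, and Köhler et al. (2025) make this practical for known obstacles by embedding a global planner. For partially unknown constraints, Soloperto et al. (2022) optimize a learning and a backup trajectory to escape local minima. Without a map, no strategy has a bounded worst-case ratio to the optimum in general scenes (Papadimitriou and Yannakakis, 1991).

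A second line considers random environments. Karaman and Frazzoli (2012) study the speeds at which collision-free flight through a random forest is possible. Ma and Karaman (2017) relate sensing range to the reward collected by a receding-horizon vehicle in a random reward field. The closest result to ours is due to Angel et al. (2004): on a supercritical percolation lattice, a local search finds a path between connected nodes at distance $L$ with $O(L)$ probes on average. That result has no dynamics and does not compare its constant with the optimum.

Here the avoidance cost is also used to penalize places where the closed loop has stalled. Raising a cost at a local minimum is the idea of learning real-time A\* (Korf, 1990), and inflated heuristics were studied by Shimbo and Ishida (2003). Such searches can revisit states many times in the worst case (Sturtevant and Bulitko, 2014). We show that in random clutter their total overhead is an arbitrarily small fraction of the travel time.

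Under the plant and sensing assumptions of Section 2, three results are obtained:

- i) avoidance with a finite penalty weight in every environment, and convergence to every grid-connected target in a bounded workspace;
- ii) arrival within a factor $1+\eta$ of the full-information minimum time, with high probability and a horizon independent of the distance, in i.i.d. clutter at every supercritical density of free cells;
- iii) matching bounds of order $(\log L)^{1/(p-1)}$, in such clutter with fully blocked cells, on the horizon needed for linear-time arrival when the retreat from the target is limited to the order of the horizon.

The second is the main result. The convergence argument in the first adapts the known one for real-time search. The positive results concern the controller of Section 3, which modifies that of Santos et al. (2023).

Section 2 states the problem. Section 3 gives the controller and the theorems. Sections 4 and 5 discuss properties and examples, and Section 6 concludes. The lemmas are proved in the Appendix.

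### Notation and definitions

Distances and diameters use the maximum norm $\|\cdot\|$, and $\|x\|_Q^2=x'Qx$. Points of $\mathbb Z^p$ are *nodes*, and $\mathbb B(y,s)$ is the set of nodes within distance $s$ of $y$. A *gauge* is a convex, positively homogeneous function $\nu:\mathbb R^p\to\mathbb R$ that is positive away from the origin. We write $\bar\nu=\max\{1,\max_{\|\omega\|=1}\nu(\omega)\}$, and $\nu>\tau$ means strict inequality away from the origin.

## 2. Problem Description

Consider the constrained system

$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad (x(k),u(k))\in Z,\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$.

**Assumption 1.** The pair $(A,B)$ is controllable, and there are matrices $G_x,G_u$ with $AG_x+BG_u=G_x$ and $CG_x=I_p$.

**Assumption 2.** The set $Z$ is closed and convex, and its inputs are bounded. There is an integer $v\ge1$ with $\|C(Ax+Bu)-Cx\|\le v$ on $Z$. A convex set $Y_r$ is given whose steady pairs $(G_xy,G_uy)$ keep a fixed positive distance from the complement of $Z$.

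Linear deadbeat control then gives constants $r,\gamma>0$ with the following property. If $y\in Y_r$ and $\|x-G_xy\|\le r$, an admissible *settling maneuver* takes $x$ to $G_xy$ in $n$ steps. Its outputs stay within $1/8$ of $y$, and its deviations from the steady pair are at most $\gamma\|x-G_xy\|$. By chaining these maneuvers, any unit segment in $Y_r$ can be crossed from rest to rest in a fixed number $n_0$ of steps, staying within $1/8$ of the segment. Put $n_1=n_0+n+1$.

The output is scaled so that the chosen grid has unit spacing. The set to be avoided is

$$O=\bigcup_{z\in\mathbb Z^p}O_z,\qquad O_z\subseteq z+[-3/4,3/4]^p\ \text{ compact, possibly empty}.$$

Every closed set has this form, since it can be cut along the grid cells. A node is *free* if $z\in Y_r$ and $O_z=\emptyset$. Free nodes that differ by a coordinate vector are joined by an edge. The components of this graph are *clusters*, and $d$ is its graph distance. Free nodes and edges are at distance at least $1/4$ from $O$.

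Fix a clearance $\delta\in(0,1/8]$. A trajectory of (1) is *clear* if $\operatorname{dist}(y(k),O)\ge\delta$ at all its sampling instants. For free nodes, let $T(z,z')$ be the least duration of a clear trajectory from $G_xz$ to $G_xz'$. Such a trajectory need not follow the grid. The function $T$ is subadditive, and

$$\|z-z'\|/v\le T(z,z')\le n_0\,d(z,z').\tag{2}$$

**Assumption 3.** The set $O$ is static. At time $k$, a controller with horizon $N$ observes $x(k)$ and the sets $O_z$ with $z\in\mathbb B(y(k),2vN)$. The origin is a free node, $x(0)=0$, and the target $y_t$ is a node.

The next assumption is used only for the probabilistic results.

**Assumption 4.** We have $p\ge2$ and $Y_r=\mathbb R^p$. The sets $O_z-z$ are independent and identically distributed, and $\mathbb P(O_z=\emptyset)$ exceeds the site percolation threshold $q_c$ of $\mathbb Z^p$.

In this case $Z$ contains the subspace of pairs $(G_xy,G_uy)$. Being closed and convex, it is invariant under translation by them. Almost surely there is a unique infinite cluster $\mathcal C_\infty$. Write

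$$\theta=\mathbb P(0\in\mathcal C_\infty),\qquad \mathcal G=\{0,y_t\in\mathcal C_\infty\},\qquad L=\|y_t\|.$$

Harris' inequality gives $\mathbb P(\mathcal G)\ge\theta^2>0$. *With high probability* means with conditional probability, given $\mathcal G$, tending to one as $L\to\infty$.

**Problem.** Design a fixed-horizon tracking MPC that avoids $O$ and reaches every target in the cluster of the origin when the workspace is bounded. Under Assumption 4, its arrival time should be close to $T(0,y_t)$.

## 3. Control Design

The artificial output $y_a$ is a node. Choose $N\ge n_1$, $Q\succeq r^{-2}I_n$, $R\succeq0$, a gauge $\nu$ and a weight $\mu\in(0,\infty]$. Define the stage cost, offset cost and obstacle penalty by

$$\begin{aligned}
\sigma(x,u,y_a)&=\min\{1,\ \|x-G_xy_a\|_Q^2+\|u-G_uy_a\|_R^2\},\\
V_{of}(y_a)&=\nu(y_t-y_a)+(N+1)\mathbf 1_{\{y_a\ne y_t\}},\\
F(y)&=\max\{0,\ \delta-\operatorname{dist}(y,O)\}.
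\end{aligned}$$

Each node also carries an avoidance weight $w_z(k)$, initially zero. Let $\mathcal Y(k)$ be the set of nodes joined to the previous artificial output $y_a(k-1)$ by a free path inside $\mathbb B(y(k),2vN)$, with $y_a(-1)=0$. At time $k$ the controller solves

$$\begin{aligned}
V(k)=\min_{\boldsymbol u,\,y_a}\ &\sum_{j=0}^{N-1}\sigma(x_j,u_j,y_a)+V_{of}(y_a)+w_{y_a}(k)+\mu\sum_{j=0}^{N-1}(j+1)F(Cx_j)\\
\text{s.t. }\ &x_0=x(k),\quad x_{j+1}=Ax_j+Bu_j,\quad (x_j,u_j)\in Z,\\
&x_N=G_xy_a,\quad y_a\in\mathcal Y(k),
\end{aligned}\tag{3}$$

and applies $u_0$. The value $\mu=\infty$ stands for the constraints $F(Cx_j)=0$. Problem (3) involves only sensed obstacles. When it is feasible, its minimum is attained by compactness. Ties are broken by a fixed measurable rule that uses only sensed data.

Let $y_a(k)$ and $\sigma(k)$ be the optimal artificial output and first stage cost. The loop *stalls* at $y_a(k)$ if $\sigma(k)<1$ and $y_a(k)\ne y_t$. The weights are updated by

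$$w_z(k+1)=w_z(k)+\mathbf 1_{\{\text{the loop stalls at } z\text{ at time }k\}}.\tag{4}$$

The *arrival time* $k_a$ is the first $k$ with $\sigma(k)<1$ and $y_a(k)=y_t$. At that time the state is within $r$ of $G_xy_t$.

The choice of $\nu$ rests on a known estimate, which goes back to Antal and Pisztora (1996).

**Theorem 1** (Chemical distance; Drewitz et al., 2014, Theorem 1.3, (1.9) and Section 2.1). *Under Assumption 4 there is an integer $\Lambda\ge1$ with the following property. Let $U(z,s)$ be the event that any two nodes of $\mathbb B(z,s)$ whose clusters have diameter at least $s$ are within graph distance $\Lambda s$. Then $\mathbb P(U(z,s)^c)$ and $\mathbb P(\mathcal C_\infty\cap\mathbb B(z,s)=\emptyset)$ decay faster than every power of $s$.*

Let $\tilde z$ be the node of $\mathcal C_\infty$ nearest to $z$, with lexicographic tie-breaking.

**Lemma 1** (Time constant). *Under Assumptions 1, 2 and 4 there is a deterministic gauge $\tau$ with $\mathbb E|T(\tilde0,\tilde z)-\tau(z)|=o(\|z\|)$ as $\|z\|\to\infty$.*

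The gauge $\tau$ depends on the plant, the clearance and the law of the clutter. It does not depend on the realization.

**Theorem 2** (Avoidance and convergence). *Let Assumptions 1 to 3 hold, and put $S=N^2+N(N+1+\bar\nu)(4vN+1)^p$.*

*(i) Problem (3) is always feasible, and $\operatorname{dist}(y(k),O)\ge\delta-S/\mu$ for all $k$. This remains true if the target changes arbitrarily and the weights are reset to zero at each change.*

*(ii) If the target is constant and the cluster $\mathcal C$ of the origin is finite and contains it, then*
$$k_a\le V_{of}(0)+2(n_1+\bar\nu)\sum_{z\in\mathcal C}d(z,y_t).$$

*(iii) If the target is constant and $k_a<\infty$, then $x(k)$ converges exponentially to $G_xy_t$ from time $k_a$ on.*

**Theorem 3** (Near-minimum time with a fixed horizon). *Let Assumptions 1 to 4 hold, let $\nu>\tau$, and let $\eta>0$. There is $N_0$, independent of $y_t$, such that for every fixed $N\ge N_0$ and every $\mu$,*

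$$\mathbb P\big(k_a>(1+\eta)\nu(y_t)\ \big|\ \mathcal G\big)=O(1/L).$$

*In particular, the choice $\nu=(1+\eta)\tau$ gives $k_a\le(1+\eta)^3\,T(0,y_t)$ with high probability.*

For $\mu=\infty$, the closed loop up to $k_a$, followed by a settling maneuver, is a clear trajectory. Hence $k_a+n\ge T(0,y_t)$, and the comparison is made under identical constraints.

The update (4) lets the value function increase. To see what happens without such increases, say that a run *succeeds with retreat $\rho$ and slowdown $\kappa$* if, for some $k\le\kappa L$, we have $\|y(k)-y_t\|\le1$, the outputs $y(0),\dots,y(k)$ lie outside $O$, and

$$\nu(y_t-y(j))\le\nu(y_t-y(i))+\rho\qquad(0\le i\le j\le k).$$

Put $\alpha=\theta/(4(8p\Lambda)^p)$. Call a free node *$\ell$-spacious* if at least $\alpha\ell^p$ nodes lie within graph distance $\ell$ of it.

**Theorem 4** (Horizon under limited retreat). *Let Assumptions 1 to 4 hold.*

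*(i) Suppose that $O_z\supseteq z+[-1/2,1/2]^p$ with positive probability. For every gauge $\nu$ and every $\kappa>0$ there is $c>0$ such that the following holds for large $L$. Let $1\le\rho\le c(\log L)^{1/(p-1)}$. Any causal controller that respects $Z$ and senses only $\mathbb B(y(k),\rho)$ at time $k$ succeeds with retreat $\rho$ and slowdown $\kappa$ with probability at most $e^{-\sqrt L}$. Memory and randomization are allowed.*

*(ii) Let $\nu>\tau$ and $\mu=\infty$. There are constants $K,K_1$ with the following property. Take $N=\lceil K(\log L)^{1/(p-1)}\rceil$, and require the candidates in $\mathcal Y(k)$ other than $y_a(k-1)$ to be $\lfloor N/K_1\rfloor$-spacious. With high probability the loop never stalls, $V$ decreases by at least one at each step before $k_a$, the retreat is $O(N)$, and $k_a\le\nu(y_t)+N+1$.*

An MPC whose value function is non-increasing and stays within $O(N)$ of $\nu(y_t-y(k))$ has retreat $O(N)$. If it uses only obstacles within distance $O(N)$, part (i) applies to it. No fixed horizon then gives linear-time arrival, whereas Theorem 3 gives nearly optimal arrival.

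The proofs first bound the arrival time by the number of stalls. They then show that stalls occur only near rare local defects of the clutter, and that a locally sensing controller meets few such defects.

Write $\Phi_k(z)=V_{of}(z)+w_z(k)$, and let $X(k)=\sum_zw_z(k)$ be the number of stalls before time $k$. The *price* of an ordered pair of distinct free nodes is $\pi(z,z')=T(z,z')+n+1$. The pair is a *move* if $\pi(z,z')\le N$ and $d(z,z')\le N$. Every edge is a move of price at most $n_1$. The price of a chain of moves is the sum of their prices.

**Lemma 2** (Decrease and stalls). *Under Assumptions 1 to 3, Problem (3) is always feasible. For a constant target:*

*(a) $V(k+1)\le V(k)-\sigma(k)+X(k+1)-X(k)$. Consequently,*
$$k\le V_{of}(0)+2X(k)\qquad\text{for all finite }k\le k_a.\tag{5}$$

*(b) If the loop stalls at $z$ at time $k$ and $(z,z')$ is a move, then $\Phi_k(z)+1\le\pi(z,z')+\Phi_k(z')$.*

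*(c) For every chain of moves $z_0,\dots,z_l=y_t$ and every $k$,*
$$w_{z_0}(k)\le\max_{0\le i\le l}\Big[\sum_{j<i}\pi(z_j,z_{j+1})+V_{of}(z_i)-V_{of}(z_0)\Big].$$

The bracket is called the *excess* of the chain at $z_i$.

**Lemma 3** (Detours). *Let $p\ge2$, let $M\ge1$ be an integer and let $\varepsilon\in(0,1)$. There are $q<1$ and $c>0$ with the following property. Declare the sites of $\mathbb Z^p$ good independently with probability $q$. For large integers $h$, with probability at least $1-e^{-ch^{p-1}}$, there is a set $\mathcal E$ of at most $\varepsilon h^p$ sites such that:*

- *all sites of $\mathbb B(0,2Mh)\setminus\mathcal E$ are good;*
- *if $a$ and $a+jg$ are two such sites, with $j\ge1$, $g\in\mathbb Z^p$ and $0<\|g\|\le M$, a path of good sites leads from $a$ to $a+jg$. It has $j$ steps equal to $g$ and at most $\varepsilon h$ further steps, each equal to $\pm g$ or a signed coordinate vector.*

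Assumptions 1 to 4 are in force in Lemmas 4 to 6.

**Lemma 4** (Fast passages). *There is $c_0$ such that, for each integer $M\ge4$, there are $\ell_0,K_M,c>0$ and events $\Gamma(z,\ell)$, for integers $\ell\ge\ell_0$, with the following properties. The events are translates of one another in $z$, do not depend on $N$, are determined by the obstacles of $\mathbb B(z,K_M\ell)$, and satisfy*
$$\mathbb P(\Gamma(z,\ell)^c)\le e^{-c\ell^{p-1}}.$$

*Let $N\ge\ell_0$ and let $\Gamma(z,\ell)$ hold. Suppose either that $z$ is $\ell$-spacious, or that $z\in\mathcal C_\infty$ and $U(z,2\ell)$ holds. Then for each $\omega$ with $\|\omega\|=1$, a chain of moves leads from $z$ to an $\ell$-spacious node $z'$ with*

$$\|z'-z-M\ell\omega\|\le3\ell,\qquad d(z,z')\le c_0M\ell,\qquad \text{price}\le M\ell\,\tau(\omega)+c_0\ell.$$

Since $c_0$ does not depend on $M$, for $\nu>\tau$ we can fix $M\ge4$ with

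$$M\min_{\|\omega\|=1}(\nu(\omega)-\tau(\omega))\ge c_0+3\bar\nu+1.$$

On $\mathcal G$, define a *leg of scale $s\ge\ell_0$* from $z\in\mathcal C_\infty\setminus\{y_t\}$ as follows. If $\|y_t-z\|>Ms$, it is the chain of Lemma 4 with $\ell=s$ and $\omega=(y_t-z)/\|y_t-z\|$. Its endpoint satisfies $\nu(y_t-z')\le\nu(y_t-z)-Ms\,\nu(\omega)+3\bar\nu s$, so

$$\text{price}+V_{of}(z')\le V_{of}(z)-s.\tag{6}$$

If $\|y_t-z\|\le Ms$, it is a path of at most $\Lambda Ms$ edges to $y_t$. Such a path exists on $U(z,Ms)$, and also on $U(y_t,Ms)$.

In both cases, the price and the graph distance between the endpoints are at most $K_1s$, for an integer $K_1$ independent of $N$ and $y_t$. Put $\ell_N=\lfloor N/K_1\rfloor$, and assume $\ell_N\ge\ell_0$. By subadditivity of $T$, a leg of scale $\ell_N$ can be replaced by a single move $(z,z')$ of no greater price. This move satisfies

$$\pi(z,z')+V_{of}(z')\le V_{of}(z).\tag{7}$$

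For the first kind of leg this follows from (6). For the second it follows from $V_{of}(z)\ge N+1$.

**Lemma 5** (Local bound on the weights). *Let $\nu>\tau$. There are integers $K_2,K_3$ and events $\mathcal D(z,s)$, all independent of the choice of $N$ and $y_t$, with the following properties. The event $\mathcal D(z,s)$ is determined by the obstacles of $\mathbb B(z,K_3s)$. Its probability $\varepsilon_s$ does not depend on $z$ and decays faster than every power of $s$. On $\mathcal G$, for all $z$ and $k$,*

$$w_z(k)\le K_2\sum_{s\in\{\ell_N,2\ell_N,4\ell_N,\dots\}}s\,\mathbf 1_{\mathcal D(z,s)}.$$

**Lemma 6** (Defects met by the closed loop). *Let $b\ge2vN$ be an integer. For each node $z$, let $\mathcal D_z$ be an event of probability $\varepsilon$ determined by the obstacles of $\mathbb B(z,b)$. For fixed $k$, the number of nodes $z$ sensed before time $k$ for which $\mathcal D_z$ occurs is at most $\varepsilon k(5b)^p+Y$, where $\mathbb EY^2\le\varepsilon k(5b)^{2p}$.*

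*Proof (Theorem 2).* (i) Feasibility follows from Lemma 2. Across every edge,

$$\Phi_k(z)-\Phi_k(z')\le N+1+\bar\nu.\tag{8}$$

Indeed, this holds when the weights are zero, and Lemma 2(b) shows that a stall preserves it. The set $\mathcal Y(k)$ is connected and has at most $(4vN+1)^p$ nodes. So $\Phi_k$ varies on it by at most $S/N-N$.

Let $P(k)$ be the last term of the cost in (3) at the optimum. Shifting the solution replaces each factor $j+1$ by $j\le(1-1/N)(j+1)$ and appends a term with $F=0$. The stage costs sum to at most $N$. Comparison with the shifted solution therefore gives

$$P(k+1)\le(1-1/N)P(k)+S/N,$$

whether or not the target has changed. Comparison with resting gives $P(0)\le S/N$. Thus $\mu F(y(k))\le P(k)\le S$. For $\mu=\infty$ the claim is a constraint of (3).

(ii) All artificial outputs lie in $\mathcal C$. Lemma 2(c), applied along a shortest path, gives $w_z(k)\le(n_1+\bar\nu)d(z,y_t)$. Insert this into (5).

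(iii) The settling maneuver gives $V(k_a)\le n$. Whenever $V(k)\le n<N+1$, we have $y_a(k)=y_t$, so there is no stall and $V(k+1)\le V(k)-\sigma(k)$. By induction this holds for all $k\ge k_a$.

If $\sigma(k)=1$, then $V(k)\le n\sigma(k)$. Otherwise the settling maneuver bounds $V(k)$ by a constant times $\|x(k)-G_xy_t\|^2\le r^2\sigma(k)$. Hence $V$ decays geometrically. Finally, $\min\{1,r^{-2}\|x(k)-G_xy_t\|^2\}\le V(k)$. ∎

*Proof (Theorem 3).* Since $N\le2K_1\ell_N$, we may enlarge $K_3$, independently of $N$, so that $K_3\ell_N\ge2vN$. Put $k=\lfloor(1+\eta)\nu(y_t)\rfloor$. Only nodes sensed before time $k$ can have $w_z(k)>0$. Apply Lemma 6 at each scale of Lemma 5, with $b=K_3s$. On $\mathcal G$ this gives $X(k)\le\beta k+Y$, where

$$\beta=K_2\sum_ss(5K_3s)^p\varepsilon_s,\qquad (\mathbb EY^2)^{1/2}\le K_2\sqrt k\sum_ss(5K_3s)^p\sqrt{\varepsilon_s}.$$

Both sums run over $s=\ell_N,2\ell_N,\dots$ and tend to zero as $N\to\infty$. Choose $N_0$ so that $\ell_N\ge\ell_0$ and $(1-2\beta)(1+\eta)\ge1+\eta/2$ for all $N\ge N_0$.

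If $\mathcal G$ holds and $k_a>(1+\eta)\nu(y_t)$, then (5) yields

$$2Y\ge(1-2\beta)k-\nu(y_t)-N-1\ge\tfrac\eta2\nu(y_t)-N-2.$$

Since $\mathbb EY^2=O(L)$, Chebyshev's inequality bounds the probability of this event by $O(1/L)$. Dividing by $\mathbb P(\mathcal G)\ge\theta^2$ proves the first claim. By Lemma 1, $\tau(y_t)\le(1+\eta)T(0,y_t)$ with high probability, which proves the second. ∎

*Proof (Theorem 4).* (i) Condition on the controller's random seed. Call a node *blocked* if $O_z$ contains its closed unit cell, and let $q_b>0$ be the probability of this. Constants below do not depend on $\rho$ or $L$.

Put $f(y)=\nu(y_t-y)$, $a=\bar\nu(v+\rho+1)+\rho$ and $f_i=f(0)-ia$. Let $k_i$ be the first time at which $f(y(k))\le f_i$. Up to time $k_i$, all outputs have $f\ge f_i-\bar\nu v$. Consequently,

$$f(y)>f_{i+1}+\rho\quad\text{whenever $y$ is within $1/2$ of a node sensed by time $k_i$.}\tag{9}$$

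Stage $i$ runs from $k_i$ to $k_{i+1}$. For large $L$, a successful run completes at least $c_2L/\rho$ stages, with $c_2>0$. Call a stage *quick* if it lasts at most $b=2\kappa\rho/c_2$ steps. A successful run completes at least $c_2L/(2\rho)$ quick stages.

Put $\rho_1=vb+\rho$. The *shell* of stage $i$ consists of the nodes $z$ with

$$\rho_1<\|z-y(k_i)\|\le\rho_1+v+1.$$

It has at most $c_3\rho^{p-1}$ nodes, and none is sensed during the stage if the stage is quick. Given the history at $k_{i+1}$, the unsensed nodes are independent and have their original law. All unsensed nodes of the shell are therefore blocked with conditional probability at least $q_b^{c_3\rho^{p-1}}$. This is at least $L^{-1/3}$ when $c$ is small.

Suppose that this happens after a quick stage. Consider the first later output at distance more than $\rho_1+1/2$ from $y(k_i)$. A node nearest to it lies in the shell. If that node was sensed by time $k_i$, then (9) shows that the retreat exceeds $\rho$. Otherwise the node is blocked, and the output lies in $O$. Thus the run cannot get that far without a violation.

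Choose a constant integer $J$ with $Ja>\bar\nu(\rho_1+v+1)$. At time $k_{i+J}$ the output is more than $\rho_1+1/2$ from $y(k_i)$. Select quick stages greedily, with indices at least $J$ apart. Let $\mathcal S_j$ be the event that the $j$-th selected stage is completed without collision and with retreat at most $\rho$. The end of that stage is a stopping time, so

$$\mathbb P(\mathcal S_{j+1})\le(1-L^{-1/3})\,\mathbb P(\mathcal S_j).$$

Success implies $\mathcal S_j$ for $j=\lfloor c_2L/(2J\rho)\rfloor$. This gives the stated bound for large $L$.

(ii) Take $K_1$ as above and write $\ell=\ell_N$. Feasible candidates lie within $vN$ of $y(k)$, so their spaciousness can be decided from the sensed window. Lemma 2(a) is unchanged, and Lemma 2(b) holds for moves ending at spacious nodes.

With high probability the following three statements hold.

1. The event $\Gamma(z,\ell)$ occurs for all the $O(L^p)$ nodes with $\nu(y_t-z)\le\nu(y_t)$. This is a union bound, valid when $K$ is large.
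2. The event $U(y_t,M\ell)$ occurs.
3. Both $0$ and $y_t$ are $\ell$-spacious. Indeed, for either node $z$, the event $U(z,\lfloor\ell/\Lambda\rfloor)$ puts all of $\mathcal C_\infty\cap\mathbb B(z,\lfloor\ell/\Lambda\rfloor)$ within graph distance $\ell$ of $z$. By the ergodic theorem, this set has at least $\alpha\ell^p$ nodes with high probability.

Then every $y_a(k)$ is spacious and lies in $\mathcal C_\infty$. At a first stall, at a node $z$, all weights would be zero and $V_{of}(z)\le V(k)\le V_{of}(0)$. A leg of scale $\ell$ would lead from $z$ to a spacious node, and (7) would contradict Lemma 2(b). So there is no stall, and Lemma 2(a) gives the decrease and the bound on $k_a$. Finally, $|V(k)-\nu(y_t-y(k))|\le\bar\nu vN+2N+1$, which bounds the retreat. ∎

**Remark 1** (Tuning). Theorem 3 gives no practical value of $N_0$, and $\tau$ is in general not explicit. The theorem tolerates an overestimate of $\tau$: if $\tau<\nu\le\lambda\tau$, the arrival time is at most $(1+\eta)^2\lambda\,T(0,y_t)$ with high probability.

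## 4. Controller Properties

**Property 1** (Finite weights under changing references). Any $\mu>S/\delta$ keeps the output outside $O$ at all sampling instants. This threshold does not depend on the size of the workspace, the number or shape of the obstacles, or the number of target changes.

**Property 2** (Unreachable references). Let the cluster $\mathcal C$ of the origin be finite, with $y_t\notin\mathcal C$. Then (5) forces $X(k)\to\infty$, and (8) forces a stall at every node of $\mathcal C$. So in finite time the set of nodes with positive weight is nonempty and contains all its free neighbors. This never happens for a reachable target, because $w_{y_t}=0$.

By recording the free neighbors of stalled nodes, the controller therefore detects that the target is unreachable and identifies $\mathcal C$. It can then switch to a minimizer of $\nu(y_t-z)$ over $\mathcal C$. The proof of Theorem 2(ii) and (iii) gives convergence to it, with the value of $V$ at the switch in place of $V_{of}(0)$.

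**Property 3** (Local solvers). Theorem 2 does not require global solutions of (3). It suffices that the returned solution is feasible and costs no more than:

- the shifted solution, or resting at $k=0$;
- when $\|x(k)-G_xz\|\le r$ for some $z\in\mathcal Y(k)$, each maneuver that settles at $z$ and then rests or crosses one edge.

These are at most $2p+2$ explicit candidates. They are the only ones used in that proof, once each edge is assigned the price $n_1$. The proofs of Theorems 3 and 4(ii) do use global optimality.

## 5. Examples

The two applications considered by Santos et al. (2023) illustrate the assumptions. No simulations are reported.

### 5.1. Ball on a non-convex plate

The linearized plant consists of two chains of four integrators, with the ball position as output. Box constraints on all states and inputs give Assumptions 1 and 2.

Let $O$ be the closure of the complement of the plate, cut along the grid cells. Suppose a curve from the start to the target stays more than one grid spacing away from $O$ and from the complement of $Y_r$. The nodes within half a spacing of this curve are free and connected. Theorem 2 then gives convergence of the linear model for every $N\ge n_1$, even if the plate has holes and its shape is initially unknown.

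### 5.2. UAV in a Poisson field of obstacles

Take a quadrotor linearized at hover, with its position as output. Bound all states and inputs except the position, so that $Y_r=\mathbb R^3$. Place boxes of a fixed size, with half-widths at most $1/4$, at the points of a Poisson process of intensity $\lambda$. Assign each box to the cell containing its center.

A node is free with probability $e^{-\lambda}$, so Assumption 4 holds for $\lambda<-\log q_c$. With the numerical value $q_c\approx0.31$, about two thirds of the cells may be occupied. A cell is fully covered with positive probability, so Theorem 4(i) also applies.

The schemes with non-increasing value function described after Theorem 4 thus need a horizon of order $\sqrt{\log L}$ for linear-time arrival. For a planar vehicle the order is $\log L$. With the update (4), a fixed horizon is nearly time-optimal in both cases.

## 6. Conclusions

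Penalizing stalls makes a single-layer tracking MPC reach every grid-connected target in a bounded workspace. In supercritical i.i.d. clutter, with a suitable offset cost and global online solutions, a sufficiently long fixed horizon loses an arbitrarily small fraction of the full-information minimum time. Limiting the retreat to the order of the horizon instead requires a horizon of order $(\log L)^{1/(p-1)}$ when cells can be fully blocked. Occluded sensing, disturbances, unsaturated quadratic stage costs and explicit bounds on $N_0$ are not treated.

## Appendix. Proof of Lemmas 1 to 6

*Proof (Lemma 1).* This is the standard argument for regularized passage times; see Cerf and Théret (2016). Write $\tilde T(z,z')=T(\tilde z,\tilde z')$.

For $s\ge2\|z\|$, we have $d(\tilde0,\tilde z)\le\Lambda s$ unless $U(0,s)$ fails or $\mathcal C_\infty$ misses $\mathbb B(0,s/2)$ or $\mathbb B(z,s/2)$. Theorem 1 and (2) give $\mathbb E\tilde T(z,z')\le K\|z-z'\|$ for a constant $K$.

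The process $\tilde T$ is stationary and subadditive, and every nonzero lattice shift is ergodic. By the subadditive ergodic theorem (Kingman, 1968), $\tilde T(0,jz)/j$ converges in $L^1$ to a constant $\tau(z)$. This limit is subadditive, positively homogeneous over the integers, and lies between $\|z\|/v$ and $K\|z\|$. It therefore extends to a gauge.

For each $\varepsilon>0$, every large $z$ is within $\varepsilon\|z\|$ of a positive integer multiple $z'$ of one of finitely many integer vectors. Since

$$|\tilde T(0,z)-\tilde T(0,z')|\le\tilde T(z,z')+\tilde T(z',z),$$

the convergence is uniform over directions. ∎

*Proof (Lemma 2).* Resting is feasible at time zero. Given a solution at time $k$, drop its first input and append $G_uy_a(k)$. The node $y_a(k)$ is within $vN$ of $y(k+1)$, so it belongs to $\mathcal Y(k+1)$. Also $F(y_a(k))=0$. The shifted solution is therefore feasible, whatever the target.

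(a) Shifting removes $\sigma(k)$, appends a zero stage cost and does not increase the obstacle penalty. The weight of $y_a(k)$ increases by $X(k+1)-X(k)$. This proves the first inequality. Before $k_a$, each step either has $\sigma(k)=1$ or is a stall. Hence $0\le V(k)\le V(0)-k+2X(k)$, and $V(0)\le V_{of}(0)$.

(b) Since $\sigma(k)<1$, we have $\|x(k)-G_xz\|\le r$ and $\|y(k)-z\|\le1/8$. A shortest free path from $z$ to $z'$ lies in the window, so $z'\in\mathcal Y(k)$. Settle at $z$, follow a fastest clear trajectory to $z'$, and rest. This candidate fits in the horizon and has no obstacle penalty. Thus

$$\Phi_k(z)\le V(k)\le n+T(z,z')+\Phi_k(z').$$

(c) Use induction on $l$. For $l=0$, we have $w_{y_t}=0$. For $l\ge1$, either $w_{z_0}(k)=0$, or there is a last stall at $z_0$ at some time $k'<k$. In the latter case (b) gives $\Phi_k(z_0)\le\pi(z_0,z_1)+\Phi_{k'}(z_1)$. Apply the induction hypothesis to $z_1,\dots,z_l$. ∎

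*Proof (Lemma 3).* We use independent two-dimensional slices, an idea taken from the surface-order estimates of Deuschel and Pisztora (1996). Let $\varepsilon_1\le\varepsilon/8$ be small.

Fix $g$, an index $i$ with $g_i\ne0$, and a coordinate vector $e$ in another direction. The cosets of $\mathbb Zg+\mathbb Ze$ are disjoint *planes*. Identify each with $\mathbb Z^2$, with $g$ horizontal. A *row* is a nonempty intersection of $\mathbb B(0,2Mh)$ with a coset of $\mathbb Zg$.

A row has at most $5Mh$ sites, and a plane has at most $(5Mh)^2$ sites in the cube. There are at most $Kh^{p-1}$ rows and at most $Kh^{p-2}$ planes meeting the cube, where $K=K(M,p)$. To see this, reduce the $i$-th coordinate of a representative to $[0,M)$ using $g$. For planes, also reduce the $e$-coordinate to zero. The other coordinates remain $O(M^2h)$.

Within a plane, call two sites $*$-adjacent if they are horizontal, vertical or diagonal neighbors. For a row $I$, let $\mathcal K(I)$ be the union of the $*$-components of bad sites that meet $I$.

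If $|\mathcal K(I)|\ge\varepsilon_1h$, there is a set of exactly $\lceil\varepsilon_1h\rceil$ bad sites whose union with $I$ is $*$-connected. The number of $*$-connected sets containing a given site grows at most exponentially in their size. So there are at most $K_0^{6Mh}$ choices for that set, with $K_0$ absolute. For $q$ close to one,

$$\mathbb P(|\mathcal K(I)|\ge\varepsilon_1h)\le K_0^{6Mh}(1-q)^{\varepsilon_1h}\le e^{-2h}.$$

Call a plane *spoiled* if this happens for one of its rows. Planes are spoiled independently, each with probability at most $e^{-h}$ for large $h$. The probability that at least $\varepsilon_1h^{p-2}$ are spoiled is therefore at most

$$2^{Kh^{p-2}}e^{-\varepsilon_1h^{p-1}}.$$

Outside this event, put into $\mathcal E$ all sites of the cube in spoiled planes. In every other row $I$, add the sites that share a horizontal coordinate with a site of $\mathcal K(I)$. This adds at most $\varepsilon_1(25M^2+K)h^p$ sites in total, including every bad site of the cube. Do this for each of the finitely many $g$. For small $\varepsilon_1$, the size and probability bounds follow.

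Now let $a$ and $a+jg$ lie in $I\setminus\mathcal E$. The vertical lines through them avoid $\mathcal K(I)$. The *exterior boundary* of a finite $*$-connected set $D$ consists of the sites outside $D$ that are $*$-adjacent to it and joined to infinity by a nearest-neighbor path avoiding it. This boundary is nearest-neighbor connected (Kesten, 1986, Lemma 2.23; Timár, 2013). For a component $D$ of $\mathcal K(I)$, it has at most $8|D|$ sites, all good.

Walk along $I$ from $a$. When the next site lies in a component $D$, the current site is on its exterior boundary, because the walk so far joins it to $a$ outside $D$. The site following the last site of $D$ before $a+jg$ is also on this boundary, because the row joins it to $a+jg$ outside $D$. Pass between these two sites along a simple path in the boundary, and continue.

Each component is bypassed at most once. The path has at most $j+8|\mathcal K(I)|\le j+\varepsilon h$ steps, and at least $j$ of them equal $g$. ∎

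*Proof (Lemma 4).* By translation, take $z=0$. Put $c_1=2n_0\Lambda+n+2$ and $\varepsilon=\min\{1/M,\ \alpha/(5(p+1))\}$.

*Step 1: good blocks.* For an integer $W$, let $\mathcal Q_a=Wa+\{0,\dots,W-1\}^p$. Call a free node *long* if its cluster has diameter at least $W$. Call $a$ *good* if $\mathcal Q_a$ contains at least $\theta W^p/2$ long nodes and

$$d(z_1,z_2)\le\Lambda W(\|b-a\|+1),\qquad T(z_1,z_2)+n+1\le W(\tau(b-a)+c_1)\tag{10}$$

for all $\|b-a\|\le M$ and all long $z_1\in\mathcal Q_a$, $z_2\in\mathcal Q_b$.

The probability of being good tends to one as $W\to\infty$. The density condition follows from the ergodic theorem. By Theorem 1, with probability tending to one, every long node of each such $\mathcal Q_b$ lies in $\mathcal C_\infty$, within graph distance $\Lambda W$ of $\widetilde{Wb}$. The first inequality in (10) then holds on $U(Wa,W(\|b-a\|+1))$. The second follows from (2) and Lemma 1.

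Goodness is determined by the obstacles within distance $O(MW)$ of the block, because the paths and trajectories in (10) have length $O(MW)$. The field of good sites thus has a range of dependence that does not grow with $W$. A field with a fixed range and marginals close enough to one stochastically dominates an independent field of any prescribed density $q<1$ (Liggett et al., 1997). Fix $W$ so that this applies to the $q$ of Lemma 3.

Put $h=\lfloor\ell/W\rfloor$, and let $\Gamma(0,\ell)$ be the conclusion of Lemma 3 for the field of good blocks. This event is increasing in that field and depends only on sites in $\mathbb B(0,7M^2h)$. It therefore has the stated probability and locality. From now on assume that it holds, and take $\ell_0\ge n_1$ large in terms of $M$ and $W$.

*Step 2: in most blocks, every long node is spacious.* Put $h'=\lfloor h/(4p\Lambda)\rfloor$. Then $\varepsilon h\le h'$ and $h'W\ge\ell/(8p\Lambda)$. Cover $\mathbb B(0,(M+2)h)$ by disjoint cubes of side $h'$ lying in $\mathbb B(0,2Mh)$.

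In one such cube $\mathcal J$, call $(a,b)$ *linked* if none of the $p+1$ corners $(b_1,\dots,b_i,a_{i+1},\dots,a_p)$ lies in $\mathcal E$. At most $(p+1)|\mathcal E\cap\mathcal J||\mathcal J|$ pairs are unlinked. Let $\mathcal E'$ consist of the sites linked to fewer than half of the sites of their cube. It contains all covered sites of $\mathcal E$, and

$$|\mathcal E'|\le2(p+1)\varepsilon h^p.$$

A linked pair is joined by at most $2ph'$ unit steps through good sites. By (10), the long nodes of its two blocks are within graph distance $4p\Lambda Wh'\le\ell$. A long node in a covered block outside $\mathcal E'$ thus has at least $(h'^p/2)(\theta W^p/2)\ge\alpha\ell^p$ nodes within graph distance $\ell$. It is therefore $\ell$-spacious.

*Step 3: fast lanes.* Round $M\omega$ to an integer vector $g$, so that $\|g\|=M$ and $\|g-M\omega\|\le1/2$. A block $\mathcal Q_a$ meeting $\mathbb B(0,\ell)$ is an *entry* if neither $a$ nor $a+hg$ belongs to $\mathcal E'$. Both sites are covered in Step 2. The other blocks meeting $\mathbb B(0,\ell)$ contain at most $4(p+1)\varepsilon\ell^p<\alpha\ell^p$ nodes in total. In particular, an entry exists.

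Start at any long node $z_1$ of an entry. Follow the good path from $a$ to $a+hg$, choosing a long node in each block. By (10), consecutive nodes form moves when $N\ge\ell_0$. The last node $z'$ is spacious. The price is at most

$$hW(\tau(g)+c_1)+\varepsilon hW(M\bar\tau+c_1)\le M\ell\,\tau(\omega)+2(\bar\tau+c_1)\ell.$$

Moreover, $d(z_1,z')\le2\Lambda(M+1)\ell$ and $\|z'-z_1-hWg\|\le W$. Since $\|z_1\|\le\ell+W$, it follows that

$$\|z'-M\ell\omega\|\le\tfrac32\ell+(M+2)W\le3\ell,\qquad\|z'-z_1\|\ge2\ell.$$

*Step 4: reaching an entry.* If $0$ is spacious, its graph ball of radius $\ell$ has at least $\alpha\ell^p>W^p$ nodes. All of them are long, and one lies in an entry. Take this node as $z_1$.

If instead $0\in\mathcal C_\infty$ and $U(0,2\ell)$ holds, take any long node $z_1$ of an entry. Its cluster has diameter at least $2\ell$ by Step 3, so $d(0,z_1)\le2\Lambda\ell$.

In either case, prepend at most $2\Lambda\ell$ edges. The lemma follows with $c_0=4\Lambda+2\Lambda n_1+2\bar\tau+2c_1$, which does not depend on $M$. ∎

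*Proof (Lemma 5).* By (2), the displacement along a chain is at most $v$ times its price. So the excess within a leg of scale $s$, measured from the start of that leg, is at most $K's$, where $K'=(1+\bar\nu v)K_1$. Put $K_2=\lceil2K'\rceil$.

Let $\mathcal D(z,s)$ be the event that at least one of $\Gamma(z',s)$, $U(z',2s)$ and $U(z',Ms)$ fails for some $z'\in\mathbb B(z,4MK_2s)$. The event $U(z',s)$ is determined within distance $(\Lambda+1)s$ of $z'$. The locality and the decay of $\varepsilon_s$ thus follow from Lemma 4, Theorem 1 and a union bound.

Only nodes $z\in\mathcal C_\infty\setminus\{y_t\}$ can receive weight. Fix one for which the sum in the lemma is finite. Let $s_0$ be the smallest scale such that no $\mathcal D(z,s)$ occurs at a scale $s\ge s_0$.

Starting at $z$, concatenate $K_2$ legs of scale $s_0$, then $K_2$ legs of scale $2s_0$, and so on, stopping at $y_t$. A leg of scale $s$ has displacement at most $2Ms$. Hence each leg of scale $s$ starts in $\mathbb B(z,4MK_2s)$, and so it exists. The construction terminates by (6), since $V_{of}\ge0$.

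By (6), the excess at the start of each leg is nonpositive. At the start of a leg of scale $s>s_0$ it is at most $-K_2s/2\le-K's$. The excess can therefore be positive only within the legs of scale $s_0$, where it is at most $K's_0$.

If $s_0>\ell_N$, then $\mathcal D(z,s_0/2)$ occurs, and Lemma 2(c) gives $w_z(k)\le K's_0\le K_2s_0/2$. If $s_0=\ell_N$, replace the legs of that scale by single moves. By (7) the excess is then never positive, and $w_z(k)=0$. ∎

*Proof (Lemma 6).* Let $I_z$ indicate that the sensing window meets $\mathbb B(z,b)$ before time $k$. The output at the first such time is computed from obstacles outside this cube. Hence that time, and $I_z$, are determined by the obstacles outside the cube. Also,

$$\sum_zI_z\le k(4b+1)^p\le k(5b)^p.$$

Put $\xi_z=I_z(\mathbf 1_{\mathcal D_z}-\varepsilon)$ and $Y=\sum_z\xi_z$. The speed bound makes this a finite sum. The count in the lemma is at most

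$$\sum_zI_z\mathbf 1_{\mathcal D_z}\le\varepsilon k(5b)^p+Y.$$

By independence, $\mathbb E\xi_z^2\le\varepsilon\,\mathbb EI_z$.

Suppose the cubes of $z$ and $z'$ are disjoint. Split the event $\{I_zI_{z'}=1\}$ according to whether the cube of $z$ is met no later than that of $z'$, or strictly later. The first part, like $\mathcal D_z$, is determined by the obstacles outside the cube of $z'$. The centered factor $\mathbf 1_{\mathcal D_{z'}}-\varepsilon$ therefore makes its contribution to $\mathbb E\xi_z\xi_{z'}$ vanish. The second part vanishes in the same way, with the roles exchanged.

Each cube meets at most $(5b)^p$ cubes. Using $|\xi_z\xi_{z'}|\le(\xi_z^2+\xi_{z'}^2)/2$ for those pairs gives

$$\mathbb EY^2\le(5b)^p\sum_z\mathbb E\xi_z^2\le\varepsilon k(5b)^{2p}.\qquad∎$$
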